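# Adaptive Control of Periodic Elliptic Diffusions with Unknown Covariance: Sublinear Regret without Smoothness Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost control when the disturbance covariance is an unknown function of the state. The system is a continuously observed diffusion on the $n$-torus, with known control-affine drift, bounded controls and a quadratic control cost. That cost may be tied to the covariance, as in path-integral control. The covariance field is time-invariant, uniformly elliptic and continuous, but no modulus of continuity is given. We construct a cell-wise adaptive controller whose expected regret against the best feedback law is $O(T^{1-\gamma})$ for every $\gamma<1/(2n^2+n+5)$, uniformly over all fields with given ellipticity bounds. The proof rests on a new estimate for periodic nondivergence elliptic equations with bounded drift and source: the Hessian of a solution has a uniformly bounded moment of order $1/(n+1)$ under the invariant measure. Unlike the exponent in Lin's classical estimate, this one does not depend on the ellipticity ratio. We also ask whether sup-norm accuracy of a covariance estimate gives a uniform cost guarantee. It does for $n\le2$. For $n\ge3$ there are arbitrarily close smooth fields, with ellipticity ratio at most 30, such that no feedback law is nearly optimal for both.

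## I. Introduction

Model Predictive Path Integral (MPPI) control selects an input by weighting sampled disturbances according to the cost that follows them [3], [4]. Its derivation ties the control penalty to the disturbance covariance, which is usually unknown and varies with the state.

Yoon and Kim [1] estimate this covariance online, cell by cell, and insert the estimate into their stability certificate [2]. Their payoff theorem gives conditions under which the adaptive certificate eventually improves on a fixed one. It assumes a spatial Lipschitz constant $L_\sigma$ and a smallest visitation probability $p_{\min}$, and its error floor is proportional to $L_\sigma/p_{\min}$.

Two questions remain. The first is whether adaptation lowers the cost actually incurred, which a comparison of upper bounds does not decide. The second is whether the field has to be smooth. Both test environments in [1] have covariance jumps, so their $L_\sigma$ diverges as the grid is refined. Without a modulus of continuity, the field cannot in general be estimated at any uniform rate (Remark 1).

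We answer both questions in continuous time, for uniformly elliptic diffusions on the torus with bounded controls (Assumptions 1 and 2). There are four contributions.

1. **Flatness under the visitation measure (Theorem 1).** If the closed-loop generator $\mathcal L$ has invariant measure $m$ and $|\mathcal LV|\le1$, then $\int\|\nabla^2V\|^{1/(n+1)}dm\le C$. The constant does not involve the regularity of the coefficients, and the exponent involves only the dimension.

2. **Estimator convergence (Theorem 2).** A cell-wise regression of realized cost on realized disturbance recovers the gradient of the value function at a polynomial rate in $L^1(m)$. No lower bound on cell visitation is assumed.

3. **Payoff theorem (Theorem 3).** For a time-invariant field, averaging these gradients gives regret $O(T^{1-\gamma})$ for every $\gamma<1/(2n^2+n+5)$. The controller overtakes every suboptimal fixed feedback in expected cumulative cost, after a time that does not depend on $L_\sigma$.

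4. **Plug-in analysis (Proposition 1 and Theorem 4).** For $n\le2$, the cost of planning with a wrong field is at most a uniform constant times the sup-norm error. For $n\ge3$ and ellipticity ratio 30, that cost does not tend to zero uniformly with the error. Arbitrarily small changes of the field in time can also force linear regret against a controller that knows them in advance.

## II. Related Work

**Path-integral control.** The link between noise and control penalty is central to [3], and [4] develops MPPI from it. Extracting feedback from correlations between cost and noise appears in [5], and in regression schemes for backward equations [6]. Our estimator applies that idea to the recorded trajectory.

**Learning in continuous state spaces.** Regret bounds by discretization rely on regularity of the transition law or the coefficients [7], [8]. Blanchet, Hao and Xu [9] obtain nearly logarithmic regret for a parametric drift and a constant unknown covariance. Mou [10], [11] uses ellipticity to prove oracle inequalities, which assume regular coefficients and contain an approximation error. We know of no earlier regret bound that is uniform over elliptic covariance fields with no modulus of continuity. Our averaging of successive value gradients follows the online policy iteration of [12], [13].

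**Hessian estimates for rough coefficients.** Lin [14] proved a Lebesgue $L^\epsilon$ bound on the Hessian, with $\epsilon$ depending on the ellipticity ratio $\Lambda$. Mooney [15] obtained $\epsilon\ge c(n)\Lambda^{1-n}$. For supersolutions, $\epsilon$ must tend to zero as $\Lambda$ grows [16]. Le, Sun and Tran [17] showed that in dimension three even the Lebesgue $L^1$ norm of the gradient admits no uniform bound. Theorem 1 removes $\Lambda$ from the exponent by changing the measure. Testing a diffusion against a convex function with prescribed Monge–Ampère measure goes back to Aleksandrov and Krylov [24]; see also De Philippis's argument in [18]. The new step is to do this one dimension higher, on the graph of the solution.

**Robustness to model error.** Continuous-dependence estimates such as [22] involve the regularity of the coefficients. Our counterexample iterates the classical homogenization formula [21]. Repeated fine-scale oscillation also underlies the nonuniqueness examples of Nadirashvili [19] and Safonov [20]. Those compare approximations that converge almost everywhere, whereas our two fields are uniformly close.

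### Paper Organization

Section III gives the model and the classical facts used. Section IV presents the estimator, the flatness estimate, the convergence and payoff theorems, and the plug-in analysis. Section V discusses scope and limitations.

## III. Problem Setup and Notation

On $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, consider
$$dX_t=f(X_t,u_t)\,dt+dw_t,\qquad dw_t=\Sigma(X_t)^{1/2}dB_t, \tag{1}$$
where $B$ is a Brownian motion, $u_t\in U\subset\mathbb R^{n_u}$, and $f(x,u)=b(x)+G(x)u$. The running cost is
$$\ell(x,u)=q(x)+\tfrac12u^\top R(x)u .$$
The controller observes the path of $X$. It knows $f$ and can therefore compute the disturbance $w$. It does not know $\Sigma$.

### A. State Space Discretization

For $r\le1/4$ with $1/r$ an integer, split $[0,1)^n$ into $S=r^{-n}$ cubes $Q_s$ of side $r$. Write $s(x)$ for the index of the cube containing $x$. Let $Q_s^*$ be the closed concentric cube of side $3r$. No point belongs to more than $4^n$ enlarged cubes. Fix smooth weights with
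$$\mathbf 1_{Q_s}\le\chi_s\le\mathbf 1_{Q_s^*},\qquad |\nabla\chi_s|\le C/r,\qquad\|\nabla^2\chi_s\|\le C/r^2 .$$

### B. Control Law and the $\Sigma$-$R$ Constraint

A vector $p\in\mathbb R^n$, called a costate, determines the input
$$\upsilon(x,p)=\arg\min_{u\in U}\big\{\tfrac12u^\top R(x)u+p^\top G(x)u\big\}. \tag{2}$$
The weight $R$ is either known or given by the path-integral constraint $R=\lambda\Sigma^{-1}$, with $\lambda$ known and $n_u=n$. Our controller evaluates $R$ only at the current state. It can do so in the second case too, because $\Sigma(X_t)$ is the left derivative of the observed quadratic variation $\langle X\rangle_t$.

### C. Notation

A *feedback* is a Borel map $\varphi:\mathbb T^n\to U$. Its generator is
$$\mathcal L^\varphi=\tfrac12\operatorname{tr}(\Sigma\nabla^2)+f(x,\varphi(x))\cdot\nabla .$$
We write $P_t^\varphi$ for its semigroup and $m^\varphi$ for its invariant probability (Lemma 1), dropping superscripts when possible. Set $m_s=m(Q_s^*)$ and
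$$J(\varphi)=\int\ell(x,\varphi(x))\,dm^\varphi,\qquad J^*=\inf_\varphi J(\varphi),\qquad \mathrm{Reg}(T)=\mathbb E\int_0^T\ell(X_t,u_t)\,dt-TJ^* .$$
Matrix norms are operator norms unless marked $F$ for Frobenius, and $|E|$ is the volume of a set $E$. Constants $C,c>0$ depend only on $n$, $n_u$ and the bounds in the next two assumptions. Subscripts such as $C_\theta$ indicate further dependence.

### D. Assumptions

**Assumption 1 (Bounded covariance).** The field $\Sigma$ is continuous, and $\mu_{\rm lo}I\preceq\Sigma\preceq\mu_{\rm hi}I$ with $\mu_{\rm lo}>0$.

**Assumption 2 (Bounded model and clipped controls).** The set $U$ is nonempty, compact and convex. The functions $b,G,q,R$ are Borel, and $R$ is symmetric positive definite. All of $\sup_U|u|$, $|b|$, $\|G\|$, $|q|$, $\|R\|$ and $\|R^{-1}\|$ are at most $C_0$. The controller knows $U,b,G,q$.

**Remark 1 (The field cannot be learned uniformly).** Continuity serves only to make (1) and its Poisson equation well posed. For $n\ge3$, place independent random bumps of fixed height on the cells of a fine grid. A path of duration $T\ge1$ meets $O(T/r^2)$ cells in expectation, a vanishing fraction as $r\to0$, and says nothing about the others. So no estimator of $\Sigma$ is uniformly consistent in $L^1$ when $\mu_{\rm lo}<\mu_{\rm hi}$.

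### E. Classical Facts

We use the following published results.

**(F1) Well-posedness [23]–[25].** Each feedback defines a unique strong Markov weak solution of (1). For $n<p<\infty$, the map $1-\mathcal L:W^{2,p}\to L^p$ is invertible, and Itô's formula holds for $W^{2,p}$ functions. Moreover, $\mathbb E_x\int_0^1|g(X_t)|dt\le C\|g\|_{L^n(\mathbb T^n)}$.

**(F2) Krylov–Safonov Harnack inequality [26].** For the process lifted to $\mathbb R^n$ and every Borel $g\ge0$,
$$P_tg(x')\le C\,P_{2t}g(x)\qquad\text{if }0<t\le1,\quad|x-x'|\le3\sqrt{nt}.$$

**(F3) Optimal transport [27].** Given $y_1,\dots,y_S\in\mathbb R^{n+1}$, there is a convex 1-Lipschitz function $\Phi$ whose subdifferentials satisfy $|\partial\Phi(y_s)|\ge c/S$ for all $s$. One takes the Legendre transform of the Brenier potential that sends the uniform law on the unit ball to $S^{-1}\sum_s\delta_{y_s}$.

**(F4) Fabes–Stroock estimate [28].** For smooth $\Sigma$ and zero drift, the density of $m$ is an $A_\infty$ weight with constants depending only on $n,\mu_{\rm lo},\mu_{\rm hi}$. In particular, $|E|\ge1/3$ implies $m(E)\ge c$. Only Theorem 4(a) uses this fact.

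**Lemma 1 (Uniform mixing and energy).** Every feedback has a unique invariant probability. For any feedbacks $\varphi,\varphi'$, with invariant measures $m,m'$:

1. $\|P_t^\varphi(x,\cdot)-m\|_{\rm TV}\le Ce^{-ct}$.
2. $\int g\,dm'\le C_\theta(\int g^{1+\theta}dm)^{1/(1+\theta)}$ for $g\ge0$ and $\theta>0$.
3. If $V\in W^{2,p}(\mathbb T^n)$, $p>n$, and $|\mathcal L^\varphi V|\le1$, then $\operatorname{osc}V\le C$ and $\int|\nabla V|^2dm'\le C$.

*Proof.* By (F2), $P_1(x',\cdot)\le CP_2(x,\cdot)$ for all $x,x'\in\mathbb T^n$. This is Doeblin's condition, which gives existence, uniqueness and part 1.

Integrating over $x\sim m$ gives $P_1(x',\cdot)\le Cm$. The Girsanov density between the two closed loops on $[0,1]$ has bounded moments of every order. By Hölder's inequality,
$$P_1^{\varphi'}g\le C_\theta(P_1^\varphi g^{1+\theta})^{1/(1+\theta)}\le C_\theta\Big(\int g^{1+\theta}dm\Big)^{1/(1+\theta)}.$$
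Integrating against $m'$ proves part 2.

For part 3, normalize $\int V\,dm=0$. Since $\int\mathcal L^\varphi V\,dm=0$, part 1 shows that $V=-\int_0^\infty P_t\mathcal L^\varphi V\,dt$ is bounded by $C$. The identity $\int\mathcal L^{\varphi'}(V^2)\,dm'=0$ then yields
$$\mu_{\rm lo}\int|\nabla V|^2dm'\le C\int(1+|\nabla V|)\,dm',$$
and the energy bound follows. ∎

The relative value of a feedback is $V^\varphi=\int_0^\infty P_t[\ell(\cdot,\varphi)-J(\varphi)]\,dt$. By Lemma 1 and (F1), it is bounded by $C$, has $m^\varphi$-mean zero, lies in every $W^{2,p}$, and solves
$$\mathcal L^\varphi V^\varphi+\ell(\cdot,\varphi)=J(\varphi). \tag{3}$$

## IV. Main Results

### A. Online Costate Estimator

The controller runs in stages $K=2,4,8,\dots$. Stage $K$ uses
$$r=K^{-(2n+1)},\qquad N=K^4S,\qquad h=\lceil\ln^2K\rceil, \tag{4}$$
and starts from the table $\bar p_s^{(0)}=0$. It has $K$ phases. Phase $k$ applies the feedback
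$$\varphi_k(x)=\upsilon\big(x,\bar p^{(k-1)}_{s(x)}\big)$$
during $N$ consecutive windows of length $2h+1$. Give each window a clock running from $-h$ to $1+h$, and record
$$Y=\int_0^{1+h}\ell(X_t,u_t)\,dt,\qquad\xi_s=\int_0^1\chi_s(X_t)\,dw_t,\qquad\Gamma_s=\int_0^1\chi_s(X_t)\,d\langle w\rangle_t .$$
The last two integrals are almost sure limits of dyadic Riemann sums, so they can be computed from the path. Let $\hat\Gamma_s$ and $\hat z_s$ be the averages of $\Gamma_s$ and $Y\xi_s$ over the $N$ windows. The update is
$$\boxed{\ \hat p_s^{(k)}\in\arg\min_{|p|\le K}|\hat\Gamma_sp-\hat z_s|,\qquad\bar p_s^{(k)}=\bar p_s^{(k-1)}+\tfrac1k\big(\hat p_s^{(k)}-\bar p_s^{(k-1)}\big).\ } \tag{5}$$
Ties are broken by minimum norm. The controller needs neither $\mu_{\rm lo},\mu_{\rm hi}$ nor the horizon.

**Interpretation.** The matrix $\hat\Gamma_s$ is a cell-wise second moment of the disturbances, like the statistic in [1]. Here it is the Gram matrix of a regression whose target is $\nabla V^{\varphi_k}$. The main task is to show that one vector per cell approximates this gradient, however much $\Sigma$ oscillates inside the cell.

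### B. Flatness Analysis

For a continuous function $V$, let $a_s$ be the affine function that agrees with $V$ at one corner of $Q_s^*$ and at the $n$ adjacent corners. Put
$$e_s=\max_{Q_s^*}|V-a_s| .$$

**Theorem 1 (Flatness under the visitation measure).** Under Assumptions 1 and 2, let $\mathcal L$ and $m$ belong to any feedback. If $V\in W^{2,p}(\mathbb T^n)$, $p>n$, and $|\mathcal LV|\le1$, then for every grid
$$\sum_sm_s\Big(\frac{e_s}{r^2}\Big)^{1/(n+1)}\le C. \tag{6}$$
Consequently,
$$\int_{\mathbb T^n}\|\nabla^2V\|^{1/(n+1)}\,dm\le C. \tag{7}$$

The idea is that $(X_t,V(X_t))$ is a martingale in $\mathbb R^{n+1}$ up to a bounded drift. Wherever the graph of $V$ bends, this process spreads in all $n+1$ directions and increases a suitable convex function. A Lipschitz convex function can increase only by a bounded amount in unit time.

*Proof.* Lift everything to $\mathbb R^n$. Set $t=r^2$ and $M(x)=(x,V(x))$. Itô's formula and Lemma 1 give
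$$|\mathbb E_xM(X_\tau)-M(x)|\le C_1\tau\quad(\tau\ge0),\qquad\mathbb E_x|M(X_2)-M(x)|\le C. \tag{8}$$

**Step 1: A convex test function.** Take the $n+1$ interpolation corners of $Q_s^*$ and a point where $e_s$ is attained. Let $\Delta_s$ be the convex hull of their images under $M$, and let $y_s$ be the mean of those images. The shear $(x,z)\mapsto(x,z-a_s(x))$ preserves volume, so
$$|\Delta_s|=\frac{(3r)^ne_s}{(n+1)!}.$$
By (F3), choose a convex 1-Lipschitz $\Phi$ with $|\partial\Phi(y_s)|\ge cr^n$ for all $s$. Define
$$W=\Phi\circ M,\qquad D=P_{2t}W-W+(2C_1+1)t .$$

**Step 2: Bending forces growth.** Fix $x\in\mathbb R^n$ and $\zeta_0\in\partial\Phi(M(x))$. The function
$$\Psi(y)=\Phi(y)-\Phi(M(x))-\zeta_0\cdot(y-M(x))$$
is nonnegative, convex and 2-Lipschitz. By (8),
$$D(x)\ge\mathbb E_x\Psi(M(X_{2t}))+t>0 .$$
Now suppose that $x,x'\in Q_s^*$. Applying (8), Jensen's inequality and then (F2), we get
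$$\Psi(M(x'))\le\mathbb E_{x'}\Psi(M(X_t))+2C_1t\le C\,\mathbb E_x\Psi(M(X_{2t}))+2C_1t\le CD(x).$$
By convexity, $0\le\Psi\le CD(x)$ on $\Delta_s$. Every $\zeta\in\partial\Psi(y_s)$ therefore satisfies $\zeta\cdot(y-y_s)\le CD(x)$ for $y\in\Delta_s$. In terms of polar sets,
$$\partial\Phi(y_s)-\zeta_0\subset CD(x)\,(\Delta_s-y_s)^\circ .$$
If $e_s>0$, then $\Delta_s$ is a simplex with barycenter $y_s$. By affine invariance, $|\Delta_s|\,|(\Delta_s-y_s)^\circ|$ depends only on $n$. Comparing volumes gives
$$cr^n\le\frac{CD(x)^{n+1}}{r^ne_s}.$$
Hence
$$t\,(e_s/r^2)^{1/(n+1)}\le CD(x)\qquad\text{for all }x\in Q_s^*. \tag{9}$$
This also holds when $e_s=0$.

**Step 3: Summing along the trajectory.** Define on $\mathbb R^n$
$$F=\sum_s(e_s/r^2)^{1/(n+1)}\mathbf 1_{Q_s^*}.$$
Its support lies in $\Omega=[-1,2]^n$. By (9) and bounded overlap, $tF\le CD$ everywhere. Since $1/t$ is an integer, telescoping and (8) give, for every $x$,
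$$\mathbb E_x\sum_{0\le j<1/t}tF(X_{2jt})\le C\big(P_2W(x)-W(x)+2C_1+1\big)\le C. \tag{10}$$
By periodicity, (10) also holds for $F(\cdot-z)$ with $z\in\mathbb Z^n$. Apply it from the first index $j$ at which $X_{2jt}\in z+\Omega$. The Markov property gives
$$\mathbb E_x\sum_{0\le j<1/t}tF(X_{2jt}-z)\le C\,\mathbb P_x(X\text{ meets }z+\Omega\text{ by time }2).$$
The sum of these probabilities over $z$ is at most $\mathbb E_x(2\sup_{\tau\le2}|X_\tau-x|+4)^n\le C$. Thus (10) holds for the periodization $\sum_zF(\cdot-z)$. Integrating over $x\sim m$ and using invariance proves (6).

**Step 4: The Hessian.** Since $p>n$, the function $V$ has a second-order Taylor expansion at almost every point. At such a point,
$$\liminf_{r\to0}e_{s(x)}/r^2\ge c\|\nabla^2V(x)\|.$$
The measure $m$ is absolutely continuous by (F1), so Fatou's lemma and (6) give (7). ∎

**Lemma 2 (One costate per cell).** Let $r=K^{-(2n+1)}$. For any feedback, with $V=V^\varphi$ and $m=m^\varphi$, there are vectors $p_s$ with $|p_s|\le K$ such that
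$$\sum_s\int\chi_s|\nabla V-p_s|\,dm\le C/K. \tag{11}$$

*Proof.* Put $v=V-a_s$ and $\beta_s=e_s/r$. By (3), and since $\nabla a_s=\nabla V-\nabla v$, we have $|\mathcal Lv|\le C(1+|\nabla V|+|\nabla v|)$. Expanding $\int\mathcal L(\chi_s^2v^2)\,dm=0$ gives
$$\int\chi_s^2\nabla v^\top\Sigma\nabla v\,dm=-\int\big[2\chi_s^2v\,\mathcal Lv+v^2\mathcal L(\chi_s^2)+4\chi_sv\,\nabla\chi_s^\top\Sigma\nabla v\big]dm .$$
Young's inequality absorbs the terms containing $\nabla v$ and leaves
$$\int\chi_s^2|\nabla v|^2dm\le C\beta_s^2m_s+Cr^2E_s,\qquad E_s:=\int_{Q_s^*}(1+|\nabla V|^2)\,dm .$$
By Cauchy–Schwarz and $m_s\le E_s$,
$$\int\chi_s|\nabla V-\nabla a_s|\,dm\le C\beta_sm_s+CrE_s. \tag{12}$$
Lemma 1 gives $\sum_sE_s\le C$.

Let $\sigma=1/(n+1)$. Theorem 1, applied to a constant multiple of $V$, gives
$$\sum_sm_s\beta_s^\sigma\le Cr^\sigma=CK^{\sigma-2}.$$
On cells with $\beta_s\le K$, take $p_s^0=\nabla a_s$. By (12), these cells contribute at most $CK^{1-\sigma}K^{\sigma-2}+Cr\le C/K$.

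On the other cells, take $p_s^0=0$. Their masses $m_s$ sum to at most $CK^{-2}$. By Cauchy–Schwarz they contribute at most $CK^{-1}(\sum_sE_s)^{1/2}\le C/K$.

Finally, let $p_s$ be the projection of $p_s^0$ onto the ball of radius $K$. The projection is nonexpansive and moves $\nabla V$ by at most $|\nabla V|^2/K$. Thus
$$|\nabla V-p_s|\le|\nabla V-p_s^0|+|\nabla V|^2/K,$$
which adds at most $C/K$. ∎

### C. Estimator Convergence

**Theorem 2 (Estimator convergence).** Under Assumptions 1 and 2, consider any phase of stage $K$. Let $\varphi$ be its feedback, $\mathcal F$ the information at its start, and $\hat p(x)=\hat p_{s(x)}$ its output. Then
$$\mathbb E\Big[\int|\hat p-\nabla V^\varphi|\,dm^\varphi\,\Big|\,\mathcal F\Big]\le C/K. \tag{13}$$
For every fixed feedback $\varphi'$ and $\theta\in(0,1)$,
$$\mathbb E\Big[\int|\hat p-\nabla V^\varphi|\,dm^{\varphi'}\,\Big|\,\mathcal F\Big]\le C_\theta K^{4\theta-1}. \tag{14}$$

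*Proof.* Condition on $\mathcal F$, and take $p_s$ from Lemma 2. For (13), it suffices to show that
$$Z:=\sum_sm(Q_s)|\hat p_s-p_s|$$
has mean at most $C/K$. By (4), $e^{-ch}$ decays faster than every power of $K$.

**Step 1: Independent windows.** Each window begins with $h$ unrecorded time units. By Lemma 1, the joint law of the $N$ recorded segments is within $CNe^{-ch}$ in total variation of that of $N$ independent stationary segments. Since $Z\le2K$, replacing one law by the other changes $\mathbb EZ$ by at most $C/K$. We make this replacement.

**Step 2: Means and fluctuations.** Set
$$\bar\Gamma_s=\int\chi_s\Sigma\,dm=\mathbb E\Gamma_s,\qquad z_s=\int\chi_s\Sigma\nabla V\,dm .$$
By (3) and Itô's formula,
$$Y=(1+h)J(\varphi)+V(X_0)-V(X_{1+h})+\int_0^{1+h}\nabla V(X_t)^\top dw_t .$$
Multiply by $\xi_s$ and use the Itô isometry:
$$\mathbb E[Y\xi_s]=z_s-\mathbb E[\xi_sP_hV(X_1)]=z_s+O(e^{-ch}).$$
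Also $\mathbb E\|\Gamma_s\|^2\le Cm_s$ and $\mathbb E|Y\xi_s|^2\le Ch^2m_s$. Because $\sum_s\sqrt{m_s}\le C\sqrt S$,
$$\sum_s\mathbb E\big[K\|\hat\Gamma_s-\bar\Gamma_s\|+|\hat z_s-z_s|\big]\le C(K+h)\sqrt{S/N}+CSe^{-ch}\le C/K. \tag{15}$$

**Step 3: The regression.** The vector $p_s$ is feasible in (5), so $|\hat\Gamma_s(\hat p_s-p_s)|\le2|\hat\Gamma_sp_s-\hat z_s|$. Since $\bar\Gamma_s\succeq\mu_{\rm lo}m(Q_s)I$, it follows that
$$\mu_{\rm lo}m(Q_s)|\hat p_s-p_s|\le4K\|\hat\Gamma_s-\bar\Gamma_s\|+2|\hat z_s-z_s|+2|\bar\Gamma_sp_s-z_s| .$$
The last term is at most $2\mu_{\rm hi}\int\chi_s|\nabla V-p_s|\,dm$. Summing over $s$ and using (11) and (15) proves (13).

**Step 4: Changing the measure.** The error $\varepsilon=|\hat p-\nabla V|$ satisfies $\int\varepsilon^2dm\le CK^2$. By Hölder's inequality,
$$\int\varepsilon^{1+\theta}dm\le C K^{2\theta}\Big(\int\varepsilon\,dm\Big)^{1-\theta}.$$
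Lemma 1(2), Jensen's inequality and (13) bound the left side of (14) by $C_\theta K^{(3\theta-1)/(1+\theta)}\le C_\theta K^{4\theta-1}$. ∎

### D. Payoff Theorem

**Theorem 3 (Payoff without smoothness bounds).** Let $0<\gamma<1/(2n^2+n+5)$. Under Assumptions 1 and 2, the controller (2), (4), (5) satisfies
$$\mathrm{Reg}(T)\le C_\gamma T^{1-\gamma}\qquad\text{for all }T\ge1,$$
from every initial state. The constant does not depend on the modulus of continuity of $\Sigma$.

If a fixed feedback $\bar\varphi$ has gap $\Delta=J(\bar\varphi)-J^*>0$, then the adaptive controller has strictly smaller expected cumulative cost than $\bar\varphi$ at every time $T>\max\{1,(C_\gamma/\Delta)^{1/\gamma}\}$.

*Proof.* Fix a stage $K$ and a feedback $\varphi'$ with invariant measure $m'$. Write $V_k=V^{\varphi_k}$ and $\varepsilon_k=|\hat p^{(k)}-\nabla V_k|$.

**Step 1: Cost difference.** Integrate (3) against $m'$ and subtract $\int\mathcal L^{\varphi'}V_k\,dm'=0$. This gives
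$$J(\varphi_k)-J(\varphi')=\int\big[\ell(x,\varphi_k)-\ell(x,\varphi')+\nabla V_k^\top G(\varphi_k-\varphi')\big]dm'.$$
Fix $x$, and put $u_k=\varphi_k(x)$ and
$$g_k(u)=\tfrac12u^\top R(x)u+\hat p^{(k)}(x)^\top G(x)u .$$
The integrand is at most $g_k(u_k)-g_k(\varphi'(x))+C\varepsilon_k(x)$.

**Step 2: Averaging.** By (5), $u_{k+1}$ minimizes $g_1+\dots+g_k$ over $U$. Define $u_{K+1}$ in the same way. Induction on the number of terms gives
$$\sum_{k\le K}g_k(u_{k+1})\le\sum_{k\le K}g_k(u)\qquad\text{for every }u\in U.$$
Let $L_k=1+|\hat p^{(k)}(x)|$, so that $g_k$ is $CL_k$-Lipschitz on $U$. For $k\ge2$, strong convexity and the minimality of $u_k$ give
$$ck|u_k-u_{k+1}|^2\le g_k(u_k)-g_k(u_{k+1})\le CL_k|u_k-u_{k+1}| .$$
Since $U$ is bounded, it follows for all $k\ge1$ that
$$g_k(u_k)-g_k(u_{k+1})\le CL_k\min\{1,L_k/k\}\le C\Big[\frac{1+|\nabla V_k(x)|^2}{k}+\varepsilon_k(x)\Big].$$
The second inequality holds because $L\mapsto L\min\{1,L/k\}$ is 2-Lipschitz.

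Sum over $k$, integrate against $m'$, and use Lemma 1(3) and (14). Taking the supremum over $\varphi'$ yields
$$\sum_{k=1}^K\mathbb E[J(\varphi_k)-J^*]\le C\ln K+C_\theta K^{4\theta}\le C_\theta K^{4\theta}. \tag{16}$$

**Step 3: Summing the stages.** By (3), applying $\varphi_k$ for time $\tau$ has conditional expected cost $\tau J(\varphi_k)+O(1)$. Each term in (16) is nonnegative. Put $d=2n^2+n+5$, so that $N=K^{d-1}$. The regret over any initial part of stage $K$ is then at most
$$CK+C_\theta N(2h+1)K^{4\theta}\le C_\theta K^{d-1+5\theta}.$$
Stage $K$ lasts at least $K^d$, so the stage running at time $T$ has $K\le2T^{1/d}$. Summing the geometric series gives
$$\mathrm{Reg}(T)\le C_\theta T^{1-(1-5\theta)/d}.$$
Choose $\theta=(1-\gamma d)/5$.

Finally, $\bar\varphi$ has regret at least $T\Delta-C$ by (3). Enlarging $C_\gamma$ gives the crossover statement. ∎

### E. Plug-In Analysis

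We now ask whether an accurate covariance estimate, if one were available, would give a similarly uniform guarantee. Write $J_\Sigma$ to show the dependence on the field.

**Proposition 1 (Uniform mismatch penalty for $n\le2$).** Let $n\le2$, and let Assumptions 1 and 2 hold for both $\Sigma$ and $\hat\Sigma$. Every feedback satisfies
$$|J_\Sigma(\varphi)-J_{\hat\Sigma}(\varphi)|\le C\|\Sigma-\hat\Sigma\|_\infty .$$
In particular, a feedback that is optimal for $\hat\Sigma$ loses at most $2C\|\Sigma-\hat\Sigma\|_\infty$ under $\Sigma$.

*Proof.* Let $\hat V$ solve (3) for $\hat\Sigma$, and put $H=\nabla^2\hat V$. Integrating against the true invariant measure gives
$$J_\Sigma(\varphi)-J_{\hat\Sigma}(\varphi)=\tfrac12\int\operatorname{tr}[(\Sigma-\hat\Sigma)H]\,dm+O(\|\Sigma-\hat\Sigma\|_\infty),$$
where the last term accounts for the case $R=\lambda\Sigma^{-1}$. By (F1), it suffices to bound $\|H\|_{L^2}$. For $n=2$,
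$$\frac{\|\hat\Sigma^{1/2}H\hat\Sigma^{1/2}\|_F^2}{\det\hat\Sigma}=\frac{(\operatorname{tr}\hat\Sigma H)^2}{\det\hat\Sigma}-2\det H,\qquad\int_{\mathbb T^2}\det H\,dx=0 .$$
Hence $\|H\|_{L^2}\le C(1+\|\nabla\hat V\|_{L^2})$. For $n=1$ this is immediate from (3). Since $\|\nabla\hat V\|_{L^2}^2\le C\|\hat V\|_{L^2}\|H\|_{L^2}$ and $\hat V$ is bounded, we get $\|H\|_{L^2}\le C$. ∎

**Theorem 4 (No uniform mismatch penalty for $n\ge3$).** Let $n\ge3$. There are $\kappa,c,C>0$, depending only on $n$, with the following property. Consider
$$f(x,u)=u,\qquad U=\{|u|\le10\kappa\},\qquad q(x)=\kappa(1+\cos2\pi x_1),$$
with either $R=I$ or $R=\Sigma^{-1}$. For every $\epsilon>0$ there are smooth fields $\Sigma_0,\Sigma_1$ with
$$\tfrac1{30}I\preceq\Sigma_j\preceq I,\qquad\|\Sigma_0-\Sigma_1\|_\infty\le\epsilon,$$
for which both statements below hold.

**(a)** Every feedback satisfies $\max_{j=0,1}[J_{\Sigma_j}(\varphi)-J^*_{\Sigma_j}]\ge c$.

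**(b)** Let the field on each interval $[k,k+1)$ be $\Sigma_{\omega_k}$, where the $\omega_k$ are independent fair bits. Consider any causal controller, even one that is told both fields and receives $\omega_k$ at time $k$. For $T\ge1$, its expected cost on $[0,T]$ is at least $cT-C$ above the best cost attainable with advance knowledge of $\omega$.

The construction needs two lemmas. Identify diagonal $3\times3$ matrices with vectors, and let
$$\mathcal S=\{a\in\mathbb R^3:a_i\ge1/30,\ a_1+a_2+a_3=1\}.$$
For a smooth field $A:\mathbb T^3\to\mathcal S$, let $m_A$ be the invariant probability with zero drift. Its effective covariance is $\bar A=\int A\,dm_A\in\mathcal S$.

The Poisson equation gives smooth correctors $\eta_j$ with $\sum_iA_i\partial_i^2\eta_j=\bar A_j-A_j$. Suppose a generator $\mathcal L$ has bounded drift and has covariance $A(\nu\,\cdot)$ on the support of a smooth function $\zeta$, where $\nu$ is a large integer. Then
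$$\mathcal L\big[2\nu^{-2}\zeta\,\eta_j(\nu\,\cdot)\big]=\zeta\,\big(\bar A_j-A_j(\nu\,\cdot)\big)+O_{A,\zeta}(1/\nu). \tag{17}$$

Let $\mathcal E_\epsilon\subset\mathcal S^2$ be the closure of the set of pairs $(\bar A,\bar A')$ with $\|A-A'\|_\infty\le\epsilon$. For $a,b\in\mathcal S$ and $0<\theta<1$, let $\mathsf L_i^\theta(a,b)$ be the vector
$$\theta\,a/a_i+(1-\theta)\,b/b_i,$$
rescaled to have sum one. It is a convex combination of $a$ and $b$.

**Lemma 3 (Layering).** The set $\mathcal E_\epsilon$ is invariant under simultaneous permutations of the coordinates. If it contains $(a,a')$ and $(b,b')$, then it contains $(\mathsf L_i^\theta(a,b),\mathsf L_i^\theta(a',b'))$.

*Proof.* The first claim follows by relabeling the axes. For the second, continuity lets us assume that the pairs come from fields $(A,A')$ and $(B,B')$.

Choose a smooth $\psi:\mathbb T\to[0,1]$ equal to 1 on an interval of length $\theta-\delta$ and to 0 on an interval of length $1-\theta-\delta$. Set
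$$H(y)=\psi(y_i)A(\nu y)+(1-\psi(y_i))B(\nu y),$$
and define $H'$ likewise. Then $\|H-H'\|_\infty\le\epsilon$.

Testing invariance with functions of $y_i$ shows that the $y_i$-marginal of $H_i\,m_H$ is $\bar H_i\,dy_i$. In particular, a slab of width $\delta$ has $m_H$-mass at most $30\delta$. For $\zeta=\zeta(y_i)$ supported in the first interval, integrating (17) gives
$$\int\zeta H_j\,dm_H=\bar A_j\int\zeta\,dm_H+o(1)\qquad(\nu\to\infty).$$
The case $j=i$ identifies $\int\zeta\,dm_H$, and so
$$\int\zeta H_j\,dm_H=\bar H_i\,\frac{\bar A_j}{\bar A_i}\int\zeta\,dy_i+o(1).$$
The same holds with $B$ on the second interval. Choose two cutoffs with values in $[0,1]$ whose sum is 1 outside a set of length $4\delta$. Adding the two identities gives
$$\bar H/\bar H_i=\theta\bar A/\bar A_i+(1-\theta)\bar B/\bar B_i+O(\delta)+o(1).$$
The same argument applies to $H'$. Let $\nu\to\infty$ and then $\delta\to0$. ∎

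**Lemma 4 (Small errors are amplified).** There is an absolute constant $d_0>0$ such that, for every $\epsilon>0$, some smooth fields $A,A':\mathbb T^3\to\mathcal S$ satisfy $\|A-A'\|_\infty\le\epsilon$ and $|\bar A_1-\bar A_1'|\ge d_0$.

*Proof.* Let $b=(109,4,4)/117\in\mathcal S$, and let $\tau$ swap the first two coordinates. Define
$$\mathsf P(a)=\mathsf L_2^{3/4}\big((a_3,a_1,a_2),b\big),\qquad\mathsf F(a)=\mathsf L_3^{1/2}\big(\mathsf P(a),\tau\mathsf P(\tau a)\big).$$
By Lemma 3, applying $\mathsf F$ to both members of a pair preserves $\mathcal E_\epsilon$. Explicitly,
$$\mathsf F(a)\propto\Big(\frac kg+\frac1{g'},\ \frac1g+\frac{k'}{g'},\ 2\Big),\qquad k=\frac{3a_3}{4a_1}+\frac{109}{16},\quad g=\frac{3a_2}{4a_1}+\frac14,$$
where $k',g'$ are the same expressions evaluated at $\tau a$. Thus $\mathsf F$ is smooth and commutes with $\tau$. It follows that
$$\mathsf F(a)_1-\mathsf F(a)_2=\Theta(a)\,(a_1-a_2)$$
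for a continuous function $\Theta$.

Take $a=(4+4s,4-4s,1)/9$. Up to $O(s^2)$,
$$k=7-\tfrac3{16}s,\qquad k'=7+\tfrac3{16}s,\qquad g=1-\tfrac32s,\qquad g'=1+\tfrac32s .$$
Hence $\mathsf F(a)\propto(8+\frac{141}{16}s,\ 8-\frac{141}{16}s,\ 2)+O(s^2)$. So $a^*=(4,4,1)/9$ is a fixed point, and
$$\Theta(a^*)=\frac{141}{128}>1.1 .$$
Choose $d_0$ so that $\Theta\ge1.05$ on $\{\|a-a^*\|_\infty\le2d_0\}$. No orbit starting with $a_1\ne a_2$ can stay in this set, because $|a_1-a_2|$ would grow geometrically.

Pick such an $a$ within $\epsilon$ of $a^*$. Constant fields show that $(a^*,a)\in\mathcal E_\epsilon$. Therefore $(a^*,\mathsf F^j(a))\in\mathcal E_\epsilon$ for all $j$, and for some $j$ the two vectors are more than $2d_0$ apart. Approximating this pair and permuting the coordinates finishes the proof. ∎

*Proof of Theorem 4.* We may assume $\epsilon\le d_0/1800$ and $\kappa\le1$. Take $A,A'$ from Lemma 4, write $x'=(x_1,x_2,x_3)$, and set
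$$\Sigma_0(x)=\operatorname{diag}(A(\nu x'),I_{n-3}),\qquad\Sigma_1(x)=\operatorname{diag}(A'(\nu x'),I_{n-3}).$$
Put $\alpha_0=\bar A_1$ and $\alpha_1=\bar A_1'$. For a deterministic schedule $\omega$, let $\alpha(t)=\alpha_{\omega_{\lfloor t\rfloor}}\in[1/30,1]$. Below, $T\ge1$, and $o(T)$ denotes an error at most $C_\epsilon T/\nu$, uniformly over controls and schedules. The constants $c,C$ do not depend on $\kappa,\epsilon,\nu$.

**Step 1: Averaging.** Apply Itô's formula and (17) on each unit interval. For a bounded Lipschitz $\psi(t)$ and a smooth $\zeta(x_1)$, this gives
$$\mathbb E\int_0^T\psi(t)\zeta(X_{1,t})\big(\Sigma_{11}(t,X_t)-\alpha(t)\big)dt=o(T). \tag{18}$$
For a deterministic $g$ with $|g|\le C$ and for $j\in\{1,2\}$, define
$$W(t,x)=\cos(2\pi jx_1)\int_t^\infty g(s)\exp\Big(-2\pi^2j^2\int_t^s\alpha\Big)ds .$$
Then $\partial_tW+\frac\alpha2\partial_1^2W=-g\cos2\pi jx_1$. Itô's formula and (18) yield
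$$\mathbb E\int_0^Tg(t)\cos(2\pi jX_{1,t})\,dt=\mathbb E\int_0^Tu_{1,t}\,\partial_1W\,dt+O(1)+o(T). \tag{19}$$
Taking $j=2$ and using $|u|\le10\kappa$, we obtain
$$\mathbb E\int_0^Tg(t)\sin^2(2\pi X_{1,t})\,dt=\tfrac12\int_0^Tg\,dt+O(1+\kappa T)+o(T). \tag{20}$$

**Step 2: Completing the square.** Put $\varrho=(R^{-1})_{11}\in[1/30,1]$ and
$$v(t)=\int_t^\infty\exp\Big(-2\pi^2\int_t^s\alpha\Big)ds,\qquad u^\circ(t,x)=2\pi\kappa\varrho\,v(t)\sin(2\pi x_1)\,\mathbf e_1 .$$
Since $v\le30/(2\pi^2)$, the control $u^\circ$ takes values in $U$. By (19) with $j=1$ and $g=\kappa$, the expected cost of any control is
$$\kappa T+\mathbb E\int_0^T\Big[\tfrac12(u-u^\circ)^\top R(u-u^\circ)-2\pi^2\kappa^2\varrho\,v^2\sin^2(2\pi X_{1,t})\Big]dt+O(1)+o(T).$$
Here $\varrho$ is either $1$ or $\Sigma_{11}$. In the latter case, (18) replaces it by $\alpha(t)$ in the second term. By (20), the contribution of that term is independent of the control up to $O(1+\kappa^3T)+o(T)$. Since $R\succeq I$,
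$$\mathrm{Cost}_T(u)-\mathrm{Cost}_T(u^\circ)\ge\tfrac12\,\mathbb E\int_0^T|u_t-u^\circ(t,X_t)|^2dt-C(1+\kappa^3T)-o(T). \tag{21}$$

**Step 3: Part (a).** For the constant schedule $\omega\equiv j$, the control $u^\circ$ is the feedback
$$u_j^\circ=\frac{\kappa\varrho_j}{\pi\alpha_j}\sin(2\pi x_1)\,\mathbf e_1 .$$
We have $|\varrho_0/\alpha_0-\varrho_1/\alpha_1|\ge d_0/30-30\epsilon\ge d_0/60$. Hence $|u_0^\circ-u_1^\circ|\ge c\kappa$ on $\{|\sin2\pi x_1|\ge1/2\}$, a set of volume $2/3$.

For any feedback $\varphi$, there is therefore a $j$ such that $|\varphi-u_j^\circ|\ge c\kappa/2$ on a set of volume at least $1/3$. By (F4), this set has mass at least $c$ under the uncontrolled invariant measure of $\Sigma_j$. By Lemma 1(2), it also has mass at least $c$ under $\varphi$. Divide (21) by $T$ and let $T\to\infty$:
$$J_{\Sigma_j}(\varphi)-J^*_{\Sigma_j}\ge c\kappa^2-C\kappa^3-C_\epsilon/\nu .$$

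**Step 4: Part (b).** Let $t\in[k,k+1)$. By causality, $(X_t,u_t,\omega_0,\dots,\omega_k)$ is independent of the later bits.

Flipping $\omega_{k+1}$ moves the integrand of $v(t)$ in the same direction for all $s$. On $[k+2,k+3]$, the integrand is at least $e^{-6\pi^2}$, and its two values have ratio at least $e^{2\pi^2d_0}$. The conditional variance of $v(t)$ given $\omega_0,\dots,\omega_k$ is thus at least $c$. Consequently,
$$\mathbb E|u_t-u^\circ(t,X_t)|^2\ge c\kappa^2\,\mathbb E\sin^2(2\pi X_{1,t}).$$
Average (21) over $\omega$ and use (20) with $g=1$. The excess cost is at least
$$(c\kappa^2-C\kappa^3-C_\epsilon/\nu)T-C .$$

In both parts, first choose $\kappa$ small, depending only on $n$. Then choose $\nu$ so large that $C_\epsilon/\nu\le\kappa^3$. ∎

## V. Discussion

**Connection to [1].** The controller keeps the cell table, the observed residuals and the diminishing-step averaging of Yoon and Kim. It stores costates instead of covariances, and it weights recorded disturbances linearly instead of simulating MPPI rollouts. Its guarantee concerns the incurred cost. Theorem 4 concerns a different model and criterion from their certificate and does not contradict it.

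**The role of the visitation measure.** In [1], weighting by visitation makes the smoothing step dissipative. Here the same weighting supplies the regularity: Theorem 1 says that the process spends little time where the value function bends sharply. Every error is weighted by this measure, so rarely visited cells need no separate treatment.

**Why the two conclusions are compatible.** Approximating a gradient needs only some positive moment of the Hessian, together with the energy bound. Controlling the effect of a covariance error calls for the first moment, as the proof of Proposition 1 shows. Theorem 1 provides the moment of order $1/(n+1)$.

**Limitations.** We do not claim that either exponent is optimal. The constants inherit the ellipticity dependence of the Harnack inequality, and the parameters (4) are too large for practical use. The proofs use continuous observation, a periodic state space, nondegenerate noise and bounded controls. They do not cover the discrete-time model of [1] at a fixed step size. Theorem 3 assumes a time-invariant field. For $n\ge3$, Theorem 4(b) rules out a uniform extension based only on small sup-norm changes per unit time, if the benchmark knows those changes in advance.

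## VI. Conclusion

For periodic, uniformly elliptic systems satisfying Assumptions 1 and 2, adaptation to an unknown time-invariant covariance field pays off at a polynomial rate without any smoothness bound. The exponent depends only on the dimension, because the same is true of the Hessian estimate (7).

Two design rules follow in this setting. (R1) When the spatial regularity of the noise is unknown, estimate the value gradient directly from costs and residuals. (R2) In three or more dimensions, do not certify a plug-in controller from its sup-norm covariance error and the ellipticity bounds alone.

## References

[1] H.-J. Yoon and H. Kim, "Adaptive MPPI with online disturbance covariance estimation: Provable stability tightening via spatial smoothing," arXiv:2607.08942, 2026.

[2] H.-J. Yoon and H. Kim, "Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions," arXiv:2607.06945, 2026.

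[3] H. J. Kappen, "Linear theory for control of nonlinear stochastic systems," *Phys. Rev. Lett.*, vol. 95, 2005.

[4] G. Williams, A. Aldrich, and E. A. Theodorou, "Model predictive path integral control: From theory to parallel computation," *J. Guid. Control Dyn.*, vol. 40, 2017.

[5] S. Thijssen and H. J. Kappen, "Path integral control and state-dependent feedback," *Phys. Rev. E*, vol. 91, 2015.

[6] E. Gobet, J.-P. Lemor, and X. Warin, "A regression-based Monte Carlo method to solve backward stochastic differential equations," *Ann. Appl. Probab.*, vol. 15, 2005.

[7] R. Ortner and D. Ryabko, "Online regret bounds for undiscounted continuous reinforcement learning," *NIPS*, 2012.

[8] H. Jin, R. Xu, and Y. Yang, "Adaptive partitioning and learning for stochastic control of diffusion processes," arXiv:2512.14991, 2025.

[9] J. Blanchet, L. Hao, and R. Xu, "Frequency-uniform log-regret reinforcement learning for diffusions," arXiv:2610.36758, 2026.

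[10] W. Mou, "Statistical guarantees for continuous-time policy evaluation: Blessing of ellipticity and new tradeoffs," arXiv:2502.04297, 2025.

[11] W. Mou, "Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation," arXiv:2602.06930, 2026.

[12] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Math. Oper. Res.*, vol. 34, 2009.

[13] Y. Abbasi-Yadkori et al., "POLITEX: Regret bounds for policy iteration using expert prediction," *ICML*, 2019.

[14] F.-H. Lin, "Second derivative $L^p$-estimates for elliptic equations of nondivergent type," *Proc. Amer. Math. Soc.*, vol. 96, 1986.

[15] C. Mooney, "A proof of the Krylov–Safonov theorem without localization," arXiv:1811.04914, 2018.

[16] S. Armstrong, L. Silvestre, and C. Smart, "Partial regularity of solutions of fully nonlinear, uniformly elliptic equations," *Comm. Pure Appl. Math.*, vol. 65, 2012.

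[17] N. Q. Le, Q. Sun, and H. V. Tran, "Unbounded variation solutions for uniformly elliptic equations in nondivergence form in dimension three," arXiv:2608.13380, 2026.

[18] S. Armstrong, B. Fehrman, and J. Lin, "Green function and invariant measure estimates for nondivergence form elliptic homogenization," arXiv:2211.13279, 2022.

[19] N. Nadirashvili, "Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators," *Ann. Scuola Norm. Sup. Pisa*, vol. 24, 1997.

[20] M. V. Safonov, "Nonuniqueness for second-order elliptic equations with measurable coefficients," *SIAM J. Math. Anal.*, vol. 30, 1999.

[21] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[22] E. R. Jakobsen and K. H. Karlsen, "Continuous dependence estimates for viscosity solutions of fully nonlinear degenerate parabolic equations," *J. Differential Equations*, vol. 183, 2002.

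[23] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*. Springer, 1979.

[24] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980, ch. 2.

[25] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983, ch. 9.

[26] N. V. Krylov and M. V. Safonov, "A certain property of solutions of parabolic equations with measurable coefficients," *Math. USSR-Izv.*, vol. 16, 1981.

[27] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, 1991.

[28] E. B. Fabes and D. W. Stroock, "The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations," *Duke Math. J.*, vol. 51, 1984.
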